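# Agnostically Learning Halfspaces with Margin Errors in Time $\exp((1/\mu)^{1-c})$

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an algorithm that returns a classifier whose error exceeds the best $\mu$-margin error of a halfspace by at most $\epsilon$, under an arbitrary distribution. For every fixed $\epsilon>0$, its running time is $O(\exp((1/\mu)^{1-c}))$ times the cost of an inner product. Here $c>0$ is an absolute constant, independent of $\epsilon$. In the bound of Shalev-Shwartz, Shamir and Sridharan, and in its later refinements, the exponent is at least linear in $1/\mu$. The same algorithm competes with all monotone Lipschitz transfer functions at once, and it can be used with kernels. The saving comes from replacing a fixed polynomial feature space by one built from the unlabeled data.

## 1 Introduction

Let $\mathcal X$ be the unit ball of a Hilbert space in which an inner product costs time $\kappa$. Let $\mathcal D$ be an unknown distribution on $\mathcal X\times\{0,1\}$. A randomized classifier is a function $f:\mathcal X\to[0,1]$, and its error is $\mathrm{err}(f)=\mathbb E|f(x)-y|$. The $\mu$-margin error of a vector $w$ is
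$$\mathrm{err}_\mu(w)=\Pr\big[\mathbf 1(\langle w,x\rangle>0)\ne y\ \text{ or }\ |\langle w,x\rangle|\le\mu\big].$$
We want to find a classifier, not necessarily a halfspace, with
$$\mathrm{err}(f)\le\inf_{\|w\|\le1}\mathrm{err}_\mu(w)+\epsilon .\tag{1}$$

Polynomially many examples suffice for (1), so the question is one of running time. We compare bounds at fixed $\epsilon$. Ben-David and Simon [4] achieved time $\exp(\tilde O(1/\mu^2))$. Shalev-Shwartz, Shamir and Sridharan [20, 21] reduced this to $\exp(O(\frac1\mu\log\frac1\mu))$ with a kernel version of the polynomial regression of [15]. A better approximating polynomial gives $\exp(O(1/\mu))$ by the same method (see [5, 13]). To our knowledge, this is the best published bound.

Other work has changed the problem. Birnbaum and Shalev-Shwartz [5] divide the exponent by roughly $a$ if the optimal error may be multiplied by $a$. For proper learning, even a constant factor requires time $\exp((1/\mu)^{2-o(1)})$ under the randomized Exponential Time Hypothesis [8]. Lower bounds for methods with a fixed feature map are proved in [7]. Polynomial regression has been beaten for disjunctions [9]. Halfspaces on the $n$-dimensional cube can be agnostically learned in time $2^{O(n/\log\log n)}$ [11], but the relevant dimension in our problem is about $1/\mu^2$.

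We achieve (1) with an exponent polynomially smaller than $1/\mu$. The proof has the following parts.

- We cut the sample into cells. On each cell, after subtracting a guessed linear function, the target $\langle w,x\rangle$ is either anti-concentrated at a scale much larger than $\mu$, or has standard deviation not much larger than $\mu$. Polynomials of degree well below $1/\mu$ handle the first case.

- To obtain these cells, we show that the gradients of high-order cumulants can be guessed cheaply. The entropy argument is in the style of pinning [19] and stochastic localization [10]. Guessing a Gaussian vector correlated with the target is used in [2], and guessing is combined with regression in [9].

- On a cell of small variance, heavy tails can still defeat polynomial approximation. We write the target as a light-tailed part plus several parts $f$ whose phases $e^{if/\mu}$ have bounded approximations from a small space. This uses a row and column decomposition of the kind in [17], and a de Finetti argument in the spirit of [6].

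- The bounded approximations are modeled on quantum mean estimation [16] and on catalysts in quantum algorithms [3]. The learning algorithm itself is classical.

### 1.1 Main Results

Let $H_L$ be the class of functions $x\mapsto\phi(\langle w,x\rangle)$, where $\|w\|\le1$ and $\phi:\mathbb R\to[0,1]$ is non-decreasing and $L$-Lipschitz.

**Theorem 1** *Let $c=1/20000$. For every $\epsilon>0$ there are a constant $C_\epsilon$ and an algorithm with the following guarantee. For every $L\ge1$, $\delta\in(0,1)$ and distribution $\mathcal D$, it runs in time*
$$C_\epsilon\,\kappa\,\exp(L^{1-c})\log^2(2/\delta),$$
*and with probability at least $1-\delta$ it returns a randomized classifier $f$ with*
$$\mathrm{err}(f)\le\inf_{h\in H_L}\mathrm{err}(h)+\epsilon .$$
*The same bound holds for the number of examples and for the time needed to make a prediction.*

Let $\phi$ rise linearly from $0$ to $1$ on $[-\mu,\mu]$. Then the error of $\phi(\langle w,\cdot\rangle)$ is at most $\mathrm{err}_\mu(w)$, which gives the following.

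**Corollary 1** *For every distribution, guarantee (1) can be achieved with probability $1-\delta$ in time $C_\epsilon\,\kappa\exp((1/\mu)^{1-c})\log^2(2/\delta)$.*

Theorem 1 also covers the sigmoid $1/(1+e^{-t/\sigma})$ of [20], with $L=1/\sigma$. It rests on a statement about unlabeled points. From now on $\alpha=1/15000$.

**Theorem 2** *Fix $\epsilon\in(0,1/20)$ and let $L$ be large enough. Given $N\le e^L$ points in the unit ball of $\mathbb R^d$, with $d\le L^4$, Algorithm 2 runs in time $N^{O(1)}\exp(\tilde O(L^{1-\alpha}))$ and outputs $\exp(\tilde O(L^{1-\alpha}))$ functions on these points. For each fixed $h\in H_L$, with probability at least $1-\epsilon$, their span contains a function whose average distance from $h$ on the points is at most $6\epsilon$.*

**Conventions.** The constants $C$ and those in $O(\cdot)$ may depend on $\epsilon$, and $L$ is large in terms of $\epsilon$. Both $a\lesssim b$ and $a=\tilde O(b)$ mean $a\le(\log L)^Cb$. Running time counts real arithmetic operations and random draws. Eigendecompositions and linear and semidefinite programs are used as polynomial-time primitives, and accuracy $\exp(-\mathrm{poly}(L))$ suffices for them.

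## 2 The Algorithm

The features are defined only on the points from which they are built, so the classifier rebuilds them for each test instance.

**Algorithm 1 (learner).** Let $N$ be the least even integer above $\exp(L^{1-1/18000})$. Store $N/2$ labeled examples and $N/2-1$ unlabeled instances. To predict on $x$:

1. Shuffle the $N$ instances, including $x$, and obtain coordinates for them from their Gram matrix.
2. Map them to dimension $d=\lceil L^3\rceil$ by a matrix with independent $\mathcal N(0,1/d)$ entries. Halve the images, and replace any of norm above $1$ by zero.
3. Run Algorithm 2 on these points with parameter $4L$.
4. Find $g$ in the span of the features that minimizes $\sum|g(x_i)-y_i|$ over the labeled examples.
5. Predict $1$ with probability $\min\{1,\max\{0,g(x)\}\}$.

We build $O(\log(2/\delta))$ independent classifiers of this kind and keep the best one on a validation sample.

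We now describe the features. Put
$$K=L^{1-\alpha},\qquad s_0=L^{2\alpha-1}.$$
A *cell* is a subset of the indexed points, with the uniform distribution. For a cell with mean $\bar x$ and covariance $\Sigma$, and a scale $s\in[s_0,L]$, the *rescaled points* are
$$z=B_s(x-\bar x),\qquad B_s=(I+\Sigma/s^2)^{-1/2}.\tag{2}$$
They satisfy $\mathbb Ez=0$, $\|z\|\le2$ and $\mathbb Ezz^\top\preceq s^2I$. We use two subroutines.

**Lemma 1** *There are constants $\beta,\gamma\in(0,1)$, depending on $\epsilon$, and a randomized procedure $\mathrm{Guess}(\mathcal C,s)$ that takes time $\mathrm{poly}(N,L)$. It returns either a split of the cell $\mathcal C$ into two nonempty parts or a vector $u$ with $\|u\|\le L$, and it has the following properties.*

*(a) Any partition of a cell obtained by repeatedly applying such splits has entropy $\lesssim K$.*

*(b) Suppose $\|w\|\le\log L$ and $\mathbb E\langle w,z\rangle^2\ge s^2/2$. Then either*
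$$\Pr\big[|\langle w,z\rangle-t|\le\beta s/4\big]\le2\epsilon\quad\text{for all }t,\tag{3}$$
*or, with probability at least $\exp(-\tilde O(K))$, the procedure returns a split or a vector $u$ with $\|w-u\|^2\le\|w\|^2-\gamma$.*

**Lemma 2** *Let $\Xi=L^{1+\alpha}$ and $\Delta=\Xi^{1/5000}$. Suppose we are given at most $N$ points $x$ in the unit ball of $\mathbb R^d$ with $\mathbb Exx^\top\preceq(\Delta/\Xi)^2I$. In time $N^{O(1)}\exp(\tilde O(\Xi/\Delta))$ one can compute $\exp(\tilde O(\Xi/\Delta))$ complex functions whose span contains, for every $\|w\|\le1$, a function $g$ with*
$$\mathbb E\big|g-e^{i\Xi\langle w,x\rangle}\big|=O(1/\Delta).$$

Since $\Delta\ge L^{3\alpha}$, we have $s_0\le\Delta/\Xi$ and $\Xi/\Delta\le K$.

**Algorithm 2 (features).** The scales are the numbers $s\in[s_0,L]$ for which $s^2/s_0^2$ is a power of $1+1/L$. Let $R=\lceil\log^2L\rceil$. Call $\mathrm{Expand}(\text{all points},0)$, where $\mathrm{Expand}(\mathcal C,r)$ does the following.

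1. Start with the partition $\{\mathcal C\}$. On each part, at each scale, call Guess $\exp(\tilde O(K))$ times. If a call returns a split, apply it and start afresh on the two new parts.
2. Drop the parts of size below $\exp(-\tilde O(K))|\mathcal C|$.
3. For each remaining part, output two families of functions, extended by zero outside the part. The first consists of the monomials in $x$ of degree at most $K$. The second consists of the real and imaginary parts of the functions of Lemma 2, for the points $z/2$ at scale $s_0$.
4. If $r<R$, take each remaining part, each scale, and each vector $u$ returned for them. Cut the part according to the value of $\lfloor L^2\langle u,z\rangle\rfloor$, and call Expand on every piece with depth $r+1$.

The number of calls in step 1 is chosen so that the event in Lemma 1(b) is missed with probability at most $e^{-2L}$. By Lemma 1(a) and Markov's inequality, the threshold in step 2 can be chosen so that at most an $\epsilon/(R+1)$ fraction of $\mathcal C$ is dropped.

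## 3 Proofs

Lemmas 1 and 2 are proved in Appendices A and B.

### 3.1 Proof of Theorem 1

We may assume that $L$ is large, because $H_L$ grows with $L$, and that $\epsilon<1/20$. Fix $h=\phi(\langle w,\cdot\rangle)\in H_L$.

By the Johnson–Lindenstrauss lemma, with probability $1-\epsilon$ the Gaussian map keeps the norms of the instances, and of the projection of $w$ on their span, below $2$. It also changes each $\langle w,x_i\rangle$ by at most $\epsilon/L$. On the new points, $h$ is then within $\epsilon$ of a member of $H_{4L}$. By Theorem 2, except with probability $2\epsilon$, the span of the features contains a function $g^*$ at average distance at most $7\epsilon$ from $h$.

Let the test instance be drawn from $\mathcal D$, and give all $N$ instances their labels for the purpose of the analysis. Condition on the shuffled list and on the coins of steps 2 and 3. The features and $g^*$ are then fixed. The training set is a uniformly random half of the list, and the test example is uniform in the other half.

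Let $M$ be the number of features. The loss of a clipped function $g$ is $\int_0^1|\mathbf 1(g>t)-y|\,dt$, and by Sauer's lemma there are at most $(eN)^{M+1}$ sets of the form $\{g>t\}$. Apply Hoeffding's inequality for sampling without replacement. The clipped losses on the two halves differ by at most $\epsilon$ for all $g$, except with probability $2(eN)^{M+1}e^{-N\epsilon^2/4}\le\epsilon$.

Clipping does not increase the loss. The training loss of $g$ is at most that of $g^*$, whose conditional expectation is its loss on the whole list. Hence the expected error of one classifier is at most $\mathrm{err}(h)+11\epsilon$.

This holds for every $h$. By Markov's inequality, one classifier has excess error at most $12\epsilon$ with probability at least $\epsilon/2$. Repetition, followed by validation on $O(\log(2/\delta))$ examples, gives excess error $14\epsilon$ with probability $1-\delta$. A prediction takes time $\kappa N^2+N^{O(1)}\le\kappa\exp(L^{1-c})$. Replacing $\epsilon$ by $\epsilon/14$ completes the proof. ∎

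### 3.2 Proof of Theorem 2

Each call of Expand makes $\exp(\tilde O(K))$ recursive calls and outputs $\exp(\tilde O(K))$ functions. The depth is $R\lesssim1$, which gives the bounds on time and on the number of features.

Fix $h=\phi(\langle w,\cdot\rangle)$. We follow a random point down the recursion and attach a vector $w'$ to its current cell, starting with $w'=w$. At depth $r$, the function $\langle w-w',x\rangle$ will be within $r/L^2$ of a constant on the cell. Let $V$ be the variance of $\langle w',x\rangle$ on the cell, and put
$$\Psi=\|w'\|^2+\log(1+V/s_0^2).$$
Initially $\Psi\le3\log L$. By concavity and the law of total variance, partitioning a cell does not increase the expectation of $\Psi$.

Consider the part that contains the point after step 1. Call the point *lost* if this part is dropped, if $\Psi>\log^2L-1$, or if the depth is $R$. Otherwise, if $V\le s_0^2$, stop and call the part *narrow*.

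In the remaining case, choose a scale with $s^2\le s_0^2+V\le(1+1/L)s^2$, and put $\tilde w=B_s^{-1}w'$. Then
$$\langle\tilde w,z\rangle=\langle w',x-\bar x\rangle,\qquad\|\tilde w\|^2=\|w'\|^2+V/s^2\le\log^2L,\qquad V\ge s^2/2 .$$
If (3) holds for $\tilde w$, stop and call the part *wide*.

If (3) fails, then by Lemma 1(b) some returned vector $u$ has $\|\tilde w-u\|^2\le\|\tilde w\|^2-\gamma$. At each depth, at most $2N$ parts are examined in the cells that we follow, each with fresh coins. So all the required vectors are found except with probability $2NRe^{-2L}\le\epsilon$, and we assume that they are.

Put $w''=B_s(\tilde w-u)$, and let $V''$ be its variance on the part. Replacing $w'$ by $w''$ changes $\Psi$ by at most
$$\|w''\|^2-\|w'\|^2+\frac{V''-V}{s_0^2+V}\le\|\tilde w-u\|^2-\|\tilde w\|^2+\tilde O(1/L)\le-\gamma/2 .$$
We continue with $w''$ in the piece of step 4 that contains the point. On this piece $\langle u,z\rangle$ is constant up to $1/L^2$, so the invariant is preserved.

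Thus $\Psi$ is a nonnegative supermartingale that loses $\gamma/2$ in expectation at every descent. The probability that it ever exceeds $\log^2L-1$ is at most $\epsilon$, and so is the probability of $R$ descents. Including the dropped parts, at most a $3\epsilon$ fraction of the points is lost. We approximate $h$ by zero on those points.

*Wide parts.* By (3) and the invariant, $\Pr[|\langle w,x\rangle-t|\le\beta s_0/8]\le2\epsilon$ for every $t$. By Jackson's theorem there is a polynomial of degree $O(1/s_0)\le K$ that maps $[-1,1]$ into $[0,1]$ and is within $\epsilon$ of $\mathbf 1(\cdot>t)$ outside this window. Its average error on the part is at most $3\epsilon$. On $[-1,1]$, the function $\phi$ is a mixture of such steps and of constants. So $h$ is also approximated within $3\epsilon$.

*Narrow parts.* Extend $\phi$ from $[-2,2]$ by reflection to a function of period $8$. A Fejér mean of order $\tilde O(L)$ approximates it uniformly within $\epsilon$. The variation over a period is at most $2$, so the $k$-th coefficient is $O(1/|k|)$ and the coefficients have absolute sum $\lesssim1$.

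At scale $s_0$ we have $\|\tilde w\|\le\log L$, and $\langle w,x\rangle$ is within $R/L^2$ of $\langle\tilde w,z\rangle$ plus a constant. Each exponential of this affine function is therefore a unimodular multiple of $e^{i\Xi\langle v,z/2\rangle}$ for some $\|v\|\le1$. Lemma 2 gives total error $\epsilon+R/L+\tilde O(1/\Delta)\le3\epsilon$.

The wide and narrow parts are disjoint. The sum of these approximations has average error at most $6\epsilon$. ∎

## 4 Discussion

At fixed accuracy, the exponent $1/\mu$ of kernel regression is not the complexity of the problem. The result is asymptotic. We have not optimized $c$, and $C_\epsilon$ is not explicit because Lemma 5 is proved by compactness. In particular, we claim no improvement when $\epsilon$ is polynomially small in $\mu$.

Two questions remain. The first is to find the best exponent at fixed $\epsilon$. The second is whether the running time can be made $\exp((1/\mu)^{1-c}\,\mathrm{poly}(1/\epsilon))$.

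## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 2015.

[2] J. Alman, S. Patel, and R. Servedio. Learning functions of halfspaces. arXiv:2603.08700.

[3] A. Belovs, S. Jeffery, and D. Yolcu. Taming quantum time complexity. *Quantum*, 2024.

[4] S. Ben-David and H. Simon. Efficient learning of linear perceptrons. In *NIPS*, 2000.

[5] A. Birnbaum and S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: time-accuracy tradeoffs. In *NIPS*, 2012.

[6] F. Brandão and A. Harrow. Quantum de Finetti theorems under local measurements with applications. In *STOC*, 2013.

[7] A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014.

[8] I. Diakonikolas, D. Kane, and P. Manurangsi. Nearly tight bounds for robust proper learning of halfspaces with a margin. In *NeurIPS*, 2019.

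[9] I. Diakonikolas, D. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. arXiv:2504.15244.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.

[11] H. Esfandiari and M. Hajiaghayi. Subexponential-time agnostic learning of halfspace compositions. arXiv:2612.42369.

[12] O. Fawzi and R. Renner. Quantum conditional mutual information and approximate Markov chains. *Comm. Math. Phys.*, 2015.

[13] S. Goel, V. Kanade, A. Klivans, and J. Thaler. Reliably learning the ReLU in polynomial time. In *COLT*, 2017.

[14] I. J. Good. A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.*, 1975.

[15] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. In *FOCS*, 2005.

[16] R. Kothari and R. O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In *SODA*, 2023.

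[17] F. Lust-Piquard and G. Pisier. Non commutative Khintchine and Paley inequalities. *Ark. Mat.*, 1991.

[18] J. Marcinkiewicz. Sur une propriété de la loi de Gauss. *Math. Z.*, 1939.

[19] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *SODA*, 2012.

[20] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Agnostically learning halfspaces with margin errors. Technical Report TTIC-TR-2009-4, 2009.

[21] S. Shalev-Shwartz, O. Shamir, and K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. *SIAM J. Comput.*, 2011.

## A Proof of Lemma 1

Let $j_0=1/\alpha+2$. The even integer $J>j_0$ and the constant $\beta$ are those of Lemma 5 below, and depend only on $\epsilon$. We write $\|\cdot\|_J$ for the $L^J$ norm of a random scalar, or of the Euclidean norm of a random tensor.

For a symmetric tensor $P$, let $P(v^a)$ be the tensor obtained by inserting $v$ into $a$ slots, without complex conjugation. Let $\|P\|$ be the Euclidean norm of the entries, and let $\|P\|_{\rm op}=\max_{\|u\|=1}\|P(u)\|$.

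Throughout, $\zeta\in\mathbb C^d$ has independent rotation-invariant Gaussian coordinates with $\mathbb E|\zeta_i|^2=1/K$. For $1\le a\le J$, a direct computation and Gaussian hypercontractivity give
$$\mathbb EP(\zeta^a)=0,\qquad\|P(\zeta^a)\|_J\le CK^{-a/2}\|P\|.\tag{4}$$

### A.1 Tests and splits

A *test* is a function $f(x)=\mathrm{Re}\,P(\xi^a)$, where $\xi=Gx+b$. Here $P$ is a complex symmetric tensor of order $a\in[2,J]$ with $\|P\|\le L^{2J}$. The matrix $G$ and the vector $b$ are complex, with $\|G\|_{\rm op}\le1$ and $\|b\|\le4J$. Put
$$g_f(x)=\sum_{k=1}^{a-1}K^{-(a-k)/2}\|P(\xi^k)\| .$$
It is important that the term $k=0$ is absent. A cell *passes* the test if
$$\|f-\mathbb Ef\|_J\le\|g_f\|_J+L^{-2J}.\tag{5}$$

Suppose the cell fails, and let $t=\|f-\mathbb Ef\|_J$. We have $t\ge L^{-2J}$ and $|f|\le L^C$. Searching over dyadic $\lambda\ge t/2$, we find a set $E=\{\pm(f-\mathbb Ef)\ge\lambda\}$ whose relative size $\pi$ satisfies
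$$\lambda\pi^{1/J}\gtrsim t,\qquad\pi\ge L^{-C}.\tag{6}$$
We split the cell into $E$ and its complement. Guess returns only splits of this kind, so the next lemma is part (a) of Lemma 1.

**Lemma 3** *Any partition of a cell produced by such splits has entropy $\lesssim K$.*

**Proof** Let $\theta=x+\zeta$, and let $\hat x=(x,1,\sqrt{1-\|x\|^2})/\sqrt2$, a unit vector. For a set $E$, put $\rho_{\theta,E}=\mathbb E[\hat x\hat x^\top\mid\theta,\,x\in E]$. Let $\mathcal P$ be the part containing a random point, and let $S$ denote von Neumann entropy. The potential
$$I(\mathcal P;\theta)/K-\mathbb E\,S(\rho_{\theta,\mathcal P})$$
lies in $[-\log(d+2),1]$, because $I(x;\theta)\le K$.

Split a part $\mathcal C$ of mass $p$ along $E$. The entropy of the partition grows by at most $p\pi\log(e/\pi)\lesssim p\pi$. By the chain rule, the potential grows by at least $p\pi\mathcal K$, where
$$\mathcal K=\tfrac1K\mathrm{KL}\big(\theta|E\,\big\|\,\theta|\mathcal C\big)+\mathbb E_{\theta|E}\,\mathrm{KL}(\rho_{\theta,E}\|\rho_{\theta,\mathcal C})$$
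and the second term is a quantum relative entropy. It suffices to prove $\mathcal K\gtrsim1/K$.

We use the inequality
$$|\mathbb E_\nu X-\mathbb E_{\nu'}X|^2\le2(\mathbb E_\nu X^2+\mathbb E_{\nu'}X^2)\,\mathrm{KL}(\nu\|\nu').\tag{7}$$
It follows from Cauchy–Schwarz and $\int(\sqrt\nu-\sqrt{\nu'})^2\le\mathrm{KL}(\nu\|\nu')$. By data processing, it also holds for density matrices and a symmetric matrix $X$.

Write $\xi=A\hat x$ with $\|A\|_{\rm op}\le C$. Put
$$M(\theta)=\mathrm{Re}\big[A^\top P((G\theta+b)^{a-2})A\big],\qquad X=\hat x^\top M(\theta)\hat x .$$
Expand $G\theta+b=\xi+G\zeta$ and apply (4). Since $\|g_f\|_J\le t$, on $\mathcal C$ we get
$$\mathbb E[X\mid x]=f,\qquad\|X-f\|_J\le Ct,\qquad\|M\hat x\|_J\le C\sqrt K\,t .$$
The last bound uses that every term of $M\hat x$ contains at least one copy of $\xi$.

Let $h(\theta)=\mathrm{tr}(M\rho_{\theta,\mathcal C})=\mathbb E_{\mathcal C}[X\mid\theta]$. Then $\|h-\mathbb E_{\mathcal C}h\|_J\le Ct$, and
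$$\mathbb E_Ef-\mathbb E_{\mathcal C}f=\mathbb E_{\theta|E}\,\mathrm{tr}\big(M(\rho_{\theta,E}-\rho_{\theta,\mathcal C})\big)+(\mathbb E_Eh-\mathbb E_{\mathcal C}h).$$
Any random variable $Y$ satisfies $\mathbb E_EY^2\le\pi^{-2/J}\|Y\|_J^2$, where the norm is taken on $\mathcal C$. Use this for $\|M\hat x\|$, for $\mathbb E_{\mathcal C}[\|M\hat x\|^2\mid\theta]^{1/2}$, and for $h-\mathbb E_{\mathcal C}h$. Applying (7) to both terms gives $\lambda\le C\sqrt{K\mathcal K}\,\pi^{-1/J}t$. With (6), this yields $\mathcal K\gtrsim1/K$. ∎

### A.2 Moments of spread polynomials

Fix $j\in[j_0,J]$. Following Good [14], let
$$Z=\sum_{l=1}^je^{2\pi il/j}z_l,$$
where the $z_l$ are independent copies of $z$. Cumulants are additive and homogeneous. Hence the cumulants of $Z$ of orders $1,\dots,j-1$ vanish, and so do its moments $\mathbb EZ^{\otimes a}$ of these orders. Moreover, $\frac1j\mathbb EZ^{\otimes j}$ is the $j$-th cumulant tensor of $z$.

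Call a real symmetric tensor $P$ *spread* if $\|P\|=1$ and $\|P\|_{\rm op}\le K^{-1/2}$. The next lemma uses (5) in the way a Poincaré inequality is used to bound moments of polynomials (cf. [1]).

**Lemma 4** *Given a spread tensor $P$ of order $b\in[2,j]$, one can list $\mathrm{poly}(N,L)$ tests such that, if the cell passes them all,*
$$\|P(Z^a)\|_J\le C\,s\,K^{-(a-1)/2}\qquad\text{for }1\le a\le\min\{b,j-1\}.$$

**Proof** For $a=1$, use the test $f=\|P(z)\|^2$. It has $\mathbb Ef\le s^2$ and $g_f\le\sqrt f/K$. Since $s\ge1/K$, inequality (5) gives $\|f\|_J\le Cs^2$. The triangle inequality over the $j$ copies finishes this case.

Let $a\ge2$. Let $\varsigma$ range over a $J$-wise independent family of sign tensors of order $b-a$, of polynomial size. Put $F=\langle P(Z^a),\varsigma\rangle$. Since $\mathbb EF=0$,
$$\|F\|_J\le\sum_l\|F-\mathbb E_{z_l}F\|_J .$$
When all copies other than $z_l$ are fixed, the real and imaginary parts of $F$ are tests. List all of these. By (5),
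$$\|F\|_J\le C\sum_{k=1}^{a-1}K^{-(a-k)/2}\|P(Z^k,\varsigma)\|_J+CL^{-2J}.$$
Now take the $L^J$ norm over $\varsigma$. The left side becomes at least $\|P(Z^a)\|_J$. By the Kahane–Khintchine inequality, the $k$-th norm on the right becomes at most $C\|P(Z^k)\|_J$. Since $J$ is even, $J$-wise independence suffices for both statements. The lemma follows by induction on $a$. ∎

### A.3 Small cumulants imply anti-concentration

Write $\kappa_j$ for the $j$-th cumulant. Marcinkiewicz's theorem [18] states that if the exponential of a polynomial is a characteristic function, then the polynomial has degree at most two.

**Lemma 5** *There are an even $J>j_0$ and $\beta\in(0,1)$ with the following property. If $\mathbb EX=0$, $\|X\|_J=1$, and $|\kappa_j(X)|\le\beta$ for $j_0\le j\le J$, then $\Pr[|X-t|\le\beta]\le\epsilon$ for all $t$.*

**Proof** Call a centered variable *$J$-special* if $\kappa_j=0$ for $j_0\le j<J$ and $\max_{j<j_0}|\kappa_j|^{1/j}=1$. We claim that for some even $J>j_0$, no $J$-special variable has an atom of mass at least $\epsilon$.

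Otherwise, take such variables with $J\to\infty$. Their moments of each fixed order are bounded, and so are the locations of the atoms. A subsequence converges, in law and in all moments, to a variable with an atom. The cumulants of the limit vanish from order $j_0$ on, and they are not all zero. Its moment generating series is the exponential of a polynomial, so it converges everywhere. By Marcinkiewicz's theorem the limit is a nondegenerate Gaussian, a contradiction.

Fix this $J$, and suppose the lemma fails for a sequence $\beta\to0$. A subsequence of the counterexamples converges, in law and in the moments of order below $J$, to a variable with an atom of mass at least $\epsilon$. Its cumulants of orders $j_0,\dots,J-1$ vanish. The lower cumulants do not all vanish, since along the sequence $\mathbb EX^J=1$ is a polynomial in $\kappa_2,\dots,\kappa_J$ without constant term. A multiple of the limit is therefore $J$-special, again a contradiction. ∎

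### A.4 The procedure

Let $T=T^{(j)}=\mathbb EZ^{\otimes j}/(js^j)$. This is a real tensor with $T(v^j)=\kappa_j(\langle v,z\rangle)/s^j$ and $\|T\|\le L^C$. For a subspace $U$, let $Q^U$ denote the tensor $Q$ with every slot projected onto $U^\perp$. A *random grid point* of $U$ is a random point of a grid of mesh $L^{-C}$ in its ball of radius $L$. We choose it so that each point has probability at least $L^{-C'\dim U}$.

**Guess.** For each $j\in[j_0,J]$, start with $U=\{0\}$ and do the following for $b=j,j-1,\dots,1$.

1. Draw a random grid point $v_U$ of $U$ and a fresh $\zeta$. Put $\theta=v_U+\zeta^U$ and $Q=\mathrm{Re}\,T(\theta^{j-b})^U$. If $\|Q\|>L^C$, stop and return $0$.
2. If $b=1$, add $Q$ to $U$.
3. If $b\ge2$, repeat the following while $\|Q\|>1$ and $Q/\|Q\|$ is not spread. Add to $U$ a unit vector attaining $\|Q\|_{\rm op}$, and replace $Q$ by $Q^U$.
4. If $b\ge2$ and $\|Q\|>1$, run the tests of Lemma 4 for $Q/\|Q\|$. If one fails, return its split.

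If nothing has been returned, return a random grid point of the sum of the final subspaces.

Each iteration of step 3 multiplies $\|Q\|^2$ by at most $1-1/K$. Hence $\dim U\lesssim K$ throughout.

**Lemma 6** *Fix $v$ with $\|v\|\lesssim1$ and $\|\langle v,z\rangle\|_J\lesssim s$. With probability at least $\exp(-\tilde O(K))$, the pass for $j$ either returns a split or ends with $\mathrm{dist}(T(v^{j-1}),U)\lesssim L^{-\alpha}$.*

**Proof** Put $T_b=T(v^{j-b})$ and $t_b=L^{-\alpha}K^{(b-1)/2}$. We first show that a spread tensor $P$ of order $b\ge2$ whose tests are passed satisfies
$$|\langle P,T_b\rangle|\lesssim t_b .\tag{8}$$
For $b<j$, Hölder's inequality and Lemma 4 give
$$|\langle P,T_b\rangle|\le s^{-j}\,\mathbb E\big|\langle v,Z\rangle^{j-b}P(Z^b)\big|\lesssim(sK)^{1-b}K^{(b-1)/2}.$$
For $b=j$, use $|P(Z^j)|\le2j\|P(Z^{j-1})\|$. This gives the same bound with an extra factor $\sqrt K$. Both cases imply (8), because $sK\ge L^\alpha$ and $\alpha(j-1)\ge1+\alpha$.

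We now show that, with the stated probability, $\|T_b^U\|\lesssim t_b$ after round $b$. Enlarging $U$ later preserves this bound. Assume it for all $b'>b$.

With probability $\exp(-\tilde O(K))$, the point $v_U$ is so close to the projection of $v$ on $U$ that replacing $v$ by $v_U+v^U$ changes each $T_{b'}$ by at most $L^{-\alpha}$. Suppose for a moment that $\theta$ were $v_U+v^U+\zeta^U$. Expanding and using (4), we would have, with probability at least $1/2$,
$$\|Q-T_b^U\|\lesssim L^{-\alpha}+\sum_{b'>b}K^{-(b'-b)/2}t_{b'}\lesssim t_b .\tag{9}$$
The density of this shifted Gaussian with respect to the actual law of $\theta$ has second moment at most $e^{2K\|v\|^2}$. By Cauchy–Schwarz, (9) therefore holds for the actual $\theta$ with probability at least $e^{-2K\|v\|^2}/4$.

Assume (9). The procedure does not stop in step 1, and the projections of step 3 preserve (9). If $b=1$, adding $Q$ to $U$ gives the claim. If $b\ge2$, then at the end either $\|Q\|\le1\le t_b$, or a split is returned, or $P=Q/\|Q\|$ satisfies (8). In the last case,
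$$\|Q\|=\langle P,T_b\rangle+\langle P,Q-T_b^U\rangle\lesssim t_b .$$
Unless a split was returned, (9) now gives $\|T_b^U\|\lesssim t_b$. The case $b=1$ is the lemma. ∎

**Proof of Lemma 1(b)** Put $\Lambda=4^J\|w\|^2/\beta^2$, and let $v$ minimize
$$\|w-v\|^2+\Lambda\sum_{j=j_0}^JT^{(j)}(v^j)^2 .$$
Comparison with $v=0$ gives $|T^{(j)}(v^j)|\le\beta2^{-J}$. The first-order condition is
$$u^*:=w-v=\Lambda\sum_jj\,T^{(j)}(v^j)\,T^{(j)}(v^{j-1}).\tag{10}$$
In particular $\langle u^*,v\rangle\ge0$, so $\|v\|^2\le\|w\|^2-\|u^*\|^2$.

If $\|\langle v,z\rangle\|_J\ge s/2$, then Lemma 5 applies to $\langle v,z\rangle/\|\langle v,z\rangle\|_J$. It implies $\|\langle v,z\rangle\|_J\le(2/\beta)\|\langle v,z\rangle\|_2\lesssim s$. Thus $v$ always satisfies the hypotheses of Lemma 6.

Let $\gamma=(\beta\epsilon/100)^2/2$. There are two cases.

*Case $\|u^*\|^2\le2\gamma$.* Then $\|\langle u^*,z\rangle\|_2\le\beta\epsilon s/100$, and so $\|\langle v,z\rangle\|_2\ge s/2$. Lemma 5 gives $\Pr[|\langle v,z\rangle-t|\le\beta s/2]\le\epsilon$. Chebyshev's inequality gives $\Pr[|\langle u^*,z\rangle|\ge\beta s/4]\le\epsilon$. Together these prove (3).

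*Case $\|u^*\|^2>2\gamma$.* Apply Lemma 6 for each $j$. With probability $\exp(-\tilde O(K))$, either a split is returned or, by (10), $u^*$ is within $\tilde O(L^{-\alpha})$ of the sum of the final subspaces. With a further probability $\exp(-\tilde O(K))$, the returned grid point $u$ is within $\tilde O(L^{-\alpha})$ of $u^*$. Then $\|w-u\|^2\le\|v\|^2+o(1)\le\|w\|^2-\gamma$. ∎

## B Proof of Lemma 2

Recall that $\Xi=\Delta^{5000}$. Let $m$ be the even integer nearest to $\Delta^{210}$, and put
$$n=\lceil\Delta^{235}\rceil,\qquad\eta=\Delta^{-12},\qquad a=\frac m{100\,\Xi},\qquad D=\frac{256}{a^2\eta^2}.$$
In this appendix $z$ denotes a point of the unit ball, and $\hat z=(z,\sqrt{1-\|z\|^2})$.

### B.1 Bounded approximation of a phase

**Lemma 7** *Fix a real symmetric matrix $F$, an accuracy $\vartheta\in[1/\Xi,1]$, and numbers $\ell_1,\dots,\ell_q\in[1,\Xi]$ with $q\le3$. There is a polynomial $g$ in the entries of a unit vector $\psi$ and of orthogonal projections $P_1,\dots,P_q$ with the following properties. It has degree $2$ in $\psi$ and $\tilde O(\ell_l)$ in $P_l$, and $|g|\le1+\vartheta$. Whenever*
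$$F\psi=f\psi+\sum_lr_l,\qquad P_l\psi=\psi,\qquad P_lr_l=0,$$
*with $f$ real, it satisfies*
$$|g-e^{if}|=O\Big(\vartheta+\sum_l\frac{\|r_l\|}{\vartheta\ell_l}\Big).$$

**Proof** Let $R_l=I-2P_l$. For complex $t_l$ with $|t_l|<1$, put
$$\Lambda(t)=\sum_l\vartheta^2\ell_l(I+t_lR_l)(I-t_lR_l)^{-1},\qquad G(t)=\psi^\top e^{iF-\Lambda(t)}\psi .$$
The Hermitian part of $\Lambda(t)$ is positive semidefinite, so $|G|\le1$. By Cauchy's estimate, the Taylor coefficients of $G$ have modulus at most $1$. The coefficient of $\prod t_l^{k_l}$ has degree at most $k_l$ in $P_l$.

Evaluate at $t_l=(\ell_l-1)/(\ell_l+1)$. Truncating the series at degree $\tilde O(\ell_l)$ in each $t_l$ changes its value by at most $\vartheta$. Let $g$ be the truncated sum.

At this point, $\Lambda=\vartheta^2\sum_l\big(P_l+\ell_l^2(I-P_l)\big)$. For $\tau\in[0,1]$, let $e(\tau)=e^{\tau(iF-\Lambda)}\psi-e^{i\tau f}\psi$. Then $e(0)=0$, $\|e\|\le2$, and
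$$e'=(iF-\Lambda)e+e^{i\tau f}\Big(i\sum_lr_l-q\vartheta^2\psi\Big).$$
With $e_l=\|(I-P_l)e\|$, it follows that
$$\tfrac12(\|e\|^2)'\le\sum_l\big(\|r_l\|e_l-\vartheta^2\ell_l^2e_l^2\big)+2q\vartheta^2\le\sum_l\frac{\|r_l\|^2}{4\vartheta^2\ell_l^2}+2q\vartheta^2 .$$
Integrating over $[0,1]$ proves the lemma. ∎

### B.2 Vector fields whose phases have low degree

Call a real symmetric operator $\Omega$ on $\mathbb R^d\otimes(\mathbb R^{d+1})^{\otimes n}$ *admissible* if $0\preceq\Omega\preceq I$ and $\mathrm{tr}_1\Omega\preceq DI$. Here $\mathrm{tr}_1$ is the partial trace over the first factor. Define a vector field $V_\Omega$ by
$$\langle w,V_\Omega(z)\rangle=\langle w\otimes\hat z^{\otimes n},\ \Omega\,(z\otimes\hat z^{\otimes n})\rangle .$$
Clearly $\|V_\Omega(z)\|\le1$.

**Lemma 8** *For admissible $\Omega$ there are explicit positive semidefinite quadratic forms $Q_z$, of trace $O(nD)$, with the following property. For every $\|w\|\le1$ there is a polynomial $g$ in $\hat z$ of degree $\tilde O(\Xi\Delta^{-25})$ such that, for all $z$, $|g|\le1+\Delta^{-25}$ and*
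$$\big|g-e^{i\Xi\langle w,V_\Omega(z)\rangle}\big|=O\big(\Delta^{-25}+\Delta^{50}\sqrt{Q_z(w)}\big).$$

**Proof** Extend $\Omega$ by zero to $(\mathbb R^{d+1})^{\otimes(n+1)}$. Consider the multilinear form
$$\Phi(u_1,\dots,u_n;v_0,\dots,v_n)=\langle w\otimes u_1\otimes\dots\otimes u_n,\ \Omega\,(v_0\otimes\dots\otimes v_n)\rangle .$$
It has $k=2n+1$ slots, which we call left and right. Its value with $\hat z$ in all slots is $f=\langle w,V_\Omega(z)\rangle$. Since $\|\Omega\|_{\rm op}\le1$, we have:

(∗) If some slots, all on the same side, are left free and $\hat z$ is inserted in the others, the resulting tensor has norm at most $1$.

*The quadratic form.* Let $g_{\rm left}$ and $g_{\rm right}$ be the sums, over the slots of each side, of the gradients of $\Phi$ at $(\hat z,\dots,\hat z)$. Put $Q_z(w)=\|g_{\rm left}\|^2+\|g_{\rm right}\|^2$. To bound the trace, sum over an orthonormal basis of vectors $w$.

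Each left slot contributes squared norm at most $1$, so $g_{\rm left}$ contributes at most $n^2$. Each right gradient is $f\hat z$ plus a vector orthogonal to $\hat z$. These orthogonal vectors give mutually orthogonal components of $\Omega(w\otimes\hat z^{\otimes n})$. Hence
$$\|g_{\rm right}\|^2\le(n+1)^2f^2+(n+1)\|\Omega(w\otimes\hat z^{\otimes n})\|^2 .$$
Since $\Omega^2\preceq\Omega$, this sums to at most $(n+1)^2+(n+1)D$. As $n\le D$, the trace is $O(nD)$.

*Registers.* Add a coordinate $e_0$, and let $\varphi=(e_0+\hat z)/\sqrt2$. A register of size $t$ is a $t$-fold tensor power holding the vector $\varphi^{\otimes t}$. Let $A_i$ be the average, over its $t$ factors, of the operator $2e_0e_i^\top$. We have $2e_0e_i^\top\varphi=\sqrt2\hat z_ie_0$ and $2e_ie_0^\top\varphi=\sqrt2e_i$. Therefore
$$A_i\varphi^{\otimes t}=\hat z_i\varphi^{\otimes t}+\hat z_i\chi,\qquad A_i^\top\varphi^{\otimes t}=\hat z_i\varphi^{\otimes t}+We_i .\tag{11}$$
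Here $\chi$ and the range of the linear map $W$ are orthogonal to $\varphi^{\otimes t}$, and $\|\chi\|,\|W\|_{\rm op}\le\sqrt{2/t}$. We call the second term in each formula an *excitation* of the register.

Give each slot its own register $X$ of size $k^{10}$ and its own register $Y$ of size $k^{20}$. Add one register $S$ of size $1$, shared by all slots. Let $\psi$ be the product of the vectors in all registers. Inserting a register in a slot of $\Phi$ means inserting the operator-valued vector $(A_i^\top)_i$ if the slot is on the left, and $(A_i)_i$ if it is on the right.

With $H=(X+Y)/2$, define
$$F_0=\tfrac12\Phi(X,\dots,X)+\tfrac12\Phi(Y,\dots,Y)+\sum_{j=1}^k\Phi(H,\dots,H,\underbrace{S-H}_{\text{slot }j},H,\dots,H).$$
This operator does not depend on $z$.

*Cancellation.* Expand $F_0\psi$ using (11). Consider the term in which $S$ is not excited, the $X$-registers of a set $I$ of slots are excited, and the $Y$-registers of a disjoint set $I'$ are excited. Its coefficient is
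$$\tfrac12\mathbf 1(I'=\emptyset)+\tfrac12\mathbf 1(I=\emptyset)-(|I|+|I'|)\,2^{-|I|-|I'|}.$$
This equals $1$ when both sets are empty. It vanishes when one set is empty and the other has size $1$ or $2$, and it always has modulus at most $1$. By (∗), the terms with $|I|=p$ and $|I'|=p'$ have total norm at most $(\sqrt2k^{-4})^p(\sqrt2k^{-9})^{p'}$.

Thus $F_0\psi=f\psi+r_1+r_2+r_3$, where the terms are grouped as follows.

- In $r_1$, the register $S$ is excited. If nothing else is, the excitation is $Wg_{\rm left}+(n+1)f\chi$, and $(n+1)|f|\le\|g_{\rm right}\|$. The other terms have total norm $O(k\cdot k^{-4})$. So $\|r_1\|=O(\sqrt{Q_z(w)}+k^{-3})$.
- In $r_2$, some $X$-register is excited and $S$ is not. Then $p\ge3$, or $p,p'\ge1$. So $\|r_2\|=O(k^{-12})$.
- In $r_3$, only $Y$-registers are excited. Then $p'\ge3$. So $\|r_3\|=O(k^{-27})$.

The same bounds hold for $F_0^\top$, with left and right exchanged.

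Let $P_1,P_2,P_3$ project onto the unexcited state of $S$, of all $X$-registers, and of all $Y$-registers, respectively. Their entries have degrees $2$, $2k^{11}$ and $2k^{21}$ in $\hat z$. Apply Lemma 7 with $F=\Xi(F_0+F_0^\top)/2$, $\vartheta=\Delta^{-25}$ and
$$(\ell_1,\ell_2,\ell_3)=\Xi\Delta^{-25}\,(1,\ k^{-11},\ k^{-21}).$$
This is allowed, since $k^{21}=O(\Delta^{4935})$ and $\Xi\Delta^{-25}=\Delta^{4975}$. The degree in $\hat z$ is $\tilde O(\Xi\Delta^{-25})$. The error is $O\big(\Delta^{-25}+\Delta^{50}(\sqrt{Q_z(w)}+1/k)\big)$, which is as claimed. ∎

### B.3 A dichotomy

Consider a list of points $z$ with the uniform distribution. Let $\mathcal H$ be the space of vectors $g=(g_0,\dots,g_{m/2})$ with $g_j\in(\mathbb R^d)^{\otimes j}$. Define
$$(\mathcal Jg)(z)=\sum_j\langle g_j,z^{\otimes j}\rangle,\qquad\|g\|_{\mathcal H}^2=\mathbb E(\mathcal Jg)^2+\Xi^{-m}\sum_j\|g_j\|^2 .$$
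The map $\mathcal J:\mathcal H\to L^2$ is a contraction, and $|(\mathcal Jg)(z)|^2\le m\Xi^m\|g\|_{\mathcal H}^2$. Write $z_i$ also for the operator of multiplication by the $i$-th coordinate, and put $M_i=\mathcal J^\top z_i\mathcal J$.

**Lemma 9** *In time $N^{O(1)}\exp(\tilde O(n))$ one can find one of the following.*

*(i) A decomposition $M_i=B_i+B_i^\top+E_i$ with $\sum B_i^\top B_i\preceq a^2I$ and $\sum E_i^2\preceq2\eta I$.*

*(ii) An admissible $\Omega$ such that $\langle z,V_\Omega(z)\rangle\ge\eta/100$ for at least an $\exp(-\tilde O(m))$ fraction of the points.*

We use a theorem of Fawzi and Renner [12]. For every finite-dimensional state $\omega_{ABC}$, there is a quantum channel from $B$ to $BC$ that maps $\omega_{AB}$ to within trace distance $\sqrt{I(A;C\mid B)}$ of $\omega_{ABC}$. Information is measured in nats.

**Proof** Minimizing $\|\sum E_i^2\|_{\rm op}$ subject to $\sum B_i^\top B_i\preceq a^2I$ is a semidefinite program. By the minimax theorem, solving it gives either (i) or a density matrix $\rho$ on $\mathcal H$ such that every feasible choice has $\sum\mathrm{tr}(\rho E_i^2)\ge\eta$. Assume the latter.

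*Step 1: a particular decomposition.* On $L^2$, put
$$\rho_0=\mathcal J\rho\mathcal J^\top,\qquad\mathcal T(X)=\sum_iz_iXz_i,\qquad\tau=\sum_{j\ge0}2^{-j}\mathcal T^j(\rho_0).$$
Then $\rho_0\preceq\tau$, $\mathrm{tr}\,\tau\le2$ and $\mathcal T(\tau)\preceq2\tau$. In particular, each $z_i$ preserves the support of $\tau$, and we work on that support. Let $\tau$ have eigenvalues $\tau_p$ and orthonormal eigenfunctions $\varphi_p$. Write $z(q,p)=\mathbb E[\varphi_q\varphi_pz]\in\mathbb R^d$.

Define $U_i$ by its matrix entries
$$U_i(q,p)=f(\tau_q/\tau_p)\,z_i(q,p),\qquad f(r)=\frac{a^2}{a^2+r}=\frac a{2\sqrt r}\,\mathrm{sech}\Big(\tfrac12\log\frac r{a^2}\Big).$$
The function $\mathrm{sech}$ is a characteristic function. So the tuple $(U_i)$ is an average, over real $t$, of the tuples $\frac a2a^{-2it}\tau^{-1/2+it}z_i\tau^{1/2-it}$. Together with $\mathcal T(\tau)\preceq2\tau$, this gives $\sum U_iU_i^\top\preceq a^2I$. Hence $B_i=\mathcal J^\top U_i^\top\mathcal J$ is feasible.

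Since $a\le1$, we have $0\le1-f(r)-f(1/r)\le\min\{1,r/a^2\}$. Therefore
$$\eta\le\sum_i\mathrm{tr}\big(\tau(z_i-U_i-U_i^\top)^2\big)\le\sum_{p,q}\tau_p\|z(q,p)\|^2\min\Big\{1,\frac{\tau_q}{a^2\tau_p}\Big\}.$$
The weights $\tau_p\|z(q,p)\|^2$ sum to at most $2$. With $\eta'=a^2\eta/4$, it follows that
$$\sum_{\tau_q\ge\eta'\tau_p}\tau_p\|z(q,p)\|^2\ge\eta/2 .\tag{12}$$

*Step 2: an operator that uses side information.* To each point attach the vector $\psi=(\sqrt{\tau_p}\,\varphi_p)_p$, and let $\bar\psi=\psi/\|\psi\|$. Let $\nu$ be the distribution with density $\|\psi\|^2/\mathrm{tr}\,\tau$. The value $\|\psi\|^2$ is the diagonal of the kernel of $\tau$, which is at most $2m\Xi^m$. By (12), $\mathrm{tr}\,\tau\ge\eta/2$. So the density of $\nu$ is at most $\exp(\tilde O(m))$.

We have $\mathbb E\psi\psi^\top=\mathrm{diag}(\tau_p)$. By Parseval's identity,
$$\mathbb E(z\otimes\psi)(z\otimes\psi)^\top=\sum_q\xi_q\xi_q^\top,\qquad\xi_q=\sum_p\sqrt{\tau_p}\,z(q,p)\otimes e_p .$$
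For each power of two $\lambda$, let $\Pi_\lambda$ keep the coordinates $p$ with $\tau_p\in[\lambda,2\lambda)$. Let $\Omega_0$ be the projection onto the span of all $(I\otimes\Pi_\lambda)\xi_q$ with $\tau_q\ge\eta'\lambda$. By (12), $\mathbb E_\nu\|\Omega_0(z\otimes\bar\psi)\|^2\ge\eta/4$. Counting the rank in each block gives
$$\mathbb E_\nu\,\bar\psi^\top(\mathrm{tr}_1\Omega_0)\bar\psi\le\frac1{\mathrm{tr}\,\tau}\sum_\lambda2\lambda\,\#\{q:\tau_q\ge\eta'\lambda\}\le\frac4{\eta'}=\frac{\eta D}{16}.$$

Let $\Pi$ project onto the eigenspaces of $\mathrm{tr}_1\Omega_0$ with eigenvalue at most $D$. Then $\mathbb E_\nu\|(I-\Pi)\bar\psi\|^2\le\eta/16$. Put $\Omega_1=(I\otimes\Pi)\Omega_0(I\otimes\Pi)$. It satisfies $0\preceq\Omega_1\preceq I$ and $\mathrm{tr}_1\Omega_1\preceq DI$. By the triangle inequality,
$$\mathbb E_\nu\langle z\otimes\bar\psi,\Omega_1(z\otimes\bar\psi)\rangle\ge\big(\sqrt{\eta/4}-\sqrt{\eta/16}\big)^2=\eta/16 .$$

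*Step 3: replacing the side information by copies of $\hat z$.* The state $\tau/\mathrm{tr}\,\tau$ is a mixture of states of rank at most $d^j\dim\mathcal H$, with weights that at least halve as $j$ increases. Its entropy is therefore $\lesssim m$.

Consider the state $\mathbb E_\nu(\hat z\hat z^\top)^{\otimes n}\otimes\bar\psi\bar\psi^\top$ on systems $A_1,\dots,A_n,C$. We have $I(A_1\dots A_n;C)\le2S(C)\lesssim m$. By the chain rule, some $j<n$ has
$$I(A_{j+1};C\mid A_1\dots A_j)\le\tilde O(m)/n\le(\eta/32)^2 .$$
By the Fawzi–Renner theorem, a channel from $A_1\dots A_j$ to $C$ reproduces the joint state of $A_{j+1}$ and $C$ within trace distance $\eta/32$.

Apply the adjoint of this channel to the second factor of $\Omega_1$. The adjoint is unital and completely positive, so it preserves both operator constraints. Pad the result with identities and take its real part. This gives an admissible $\Omega$ with $\mathbb E_\nu\langle z,V_\Omega(z)\rangle\ge\eta/32$.

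The distribution $\nu$ is computable from $\rho$. A second semidefinite program therefore finds an admissible $\Omega$ with value at least $\eta/50$. The set where $\langle z,V_\Omega(z)\rangle\ge\eta/100$ has $\nu$-measure at least $\eta/100$. The bound on the density of $\nu$ gives (ii). ∎

### B.4 Construction of the space

Start with $z=x$ at every point, and repeat the following.

1. While some unit vector $e$ has $\mathbb E\langle e,z\rangle^2>(\Delta^3/\Xi)^2$, record $e$ and project every $z$ onto $e^\perp$.
2. Apply Lemma 9. In case (i), stop. In case (ii), *update* $z\leftarrow z-\frac\eta{100}V_\Omega(z)$ at every point where $\langle z,V_\Omega(z)\rangle\ge\eta/100$.

No step increases $\|z\|$, and an update lowers $\|z\|^2$ by at least $(\eta/100)^2$. So each point is updated $O(\Delta^{24})$ times, and there are $\exp(\tilde O(m))$ iterations. At most $\Xi^2\Delta^{-6}$ vectors are recorded.

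Let $\bar Q$ be the average, over the points, of the sum of the forms $Q_z$ of Lemma 8 over that point's updates. Its trace is $O(\Delta^{24}nD)$. Hence it has $O(\Delta^{150}nD)=O(\Xi^2\Delta^{-11})$ eigenvalues above $\Delta^{-126}$. Let $U$ be spanned by the corresponding eigenvectors and by the recorded vectors. Then $\dim U=O(\Xi^2\Delta^{-6})$. Nothing so far depends on $w$.

From now on, $z$ is the final value at each point, and $E(v)=\sum v_iE_i$ comes from the final decomposition (i). Given $\|w\|\le1$, write $w=w_U+w'$ with $w_U\in U$ and $w'\perp U$. Let $u$ be the point nearest to $w'$ in the convex set
$$\big\{(\mathrm{tr}(\sigma E_i)/a)_i:\ \sigma\text{ symmetric, of trace norm at most }1\big\},$$
and let $v=w'-u$. The projections in step 1 do not change inner products with $w'$. Therefore
$$\langle w,x\rangle=\langle w_U,x\rangle+\frac\eta{100}\sum_{\rm updates}\langle w',V_\Omega\rangle+\langle u,z\rangle+\langle v,z\rangle,\tag{13}$$
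where each $V_\Omega$ is evaluated at the value the point had just before that update. We approximate the phase $e^{i\Xi(\cdot)}$ of each of the four terms.

*First term.* Let $x_U$ be the projection of $x$ on $U$. By the hypothesis of Lemma 2, $\mathbb E\|x_U\|^2=O(\Delta^{-4})$. So $\|x_U\|\le1/\Delta$ except with probability $O(\Delta^{-2})$. On this event, use the Taylor polynomial of degree $O(\Xi/\Delta)$, and elsewhere use zero. The approximation is bounded by $2$ and has mean error $O(1/\Delta)$.

*Second term.* Apply Lemma 8 to each update, with the vector $\eta w'/100$, and multiply the results. The product is bounded by $(1+\Delta^{-25})^{O(\Delta^{24})}=O(1)$ and has total degree $\tilde O(\Xi/\Delta)$. By Cauchy–Schwarz, its mean error is
$$O\Big(\Delta^{-1}+\Delta^{50}\sqrt{\Delta^{24}\,\bar Q(w')}\Big)=O(1/\Delta).$$

*Third term.* Write the matrix defining $u$ as $\sigma_+-\sigma_-$, where $\sigma_\pm\succeq0$ have total trace $1$. Regard $\psi=(\sigma_+^{1/2},\sigma_-^{1/2})$ as a unit vector, and put
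$$F(z)=\frac\Xi a\,\mathrm{diag}\big(E(z)\otimes I,\ -E(z)\otimes I\big).$$
Then $\psi^\top F(z)\psi=\Xi\langle u,z\rangle$. By step 1, $\mathbb E[E(z)^2]\preceq(\Delta^3/\Xi)^2\sum E_i^2$. Hence
$$\mathbb E\|F(z)\psi\|^2\le2\eta\Delta^6/a^2=O\big(\Xi^2/(m^2\Delta^6)\big).$$
Apply Lemma 7 with the single projection $\psi\psi^\top$, with $\vartheta=1/\Delta$ and $\ell_1=\Xi/(\Delta m)$. The approximation is bounded by $2$ and has mean error $O(1/\Delta)$.

This approximation is a polynomial of degree $\tilde O(\ell_1)$ in the $\exp(\tilde O(m))$ entries of $\psi$. Its $\exp(\tilde O(\Xi/\Delta))$ coefficients are functions of $z$ that do not depend on $w$, and we use them as features. They are computed by summing $\mathrm{poly}(\Xi)$ terms of the exponential series in Lemma 7, with truncated polynomial arithmetic.

*Fourth term.* Since $u$ is the nearest point of a convex set containing $0$, we have $\|v\|\le1$ and
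$$\|E(v)\|_{\rm op}/a\le\langle v,u\rangle\le1/4 .$$
By (i), $\|\sum v_iM_i\|_{\rm op}\le9a/4$.

Let $T=\|\langle v,z\rangle\|_m\le1$, and suppose $T\ge1/\Xi$. The vectors $v^{\otimes m/2}$ and $v^{\otimes(m/2-1)}$ have squared $\mathcal H$-norms at most $2T^m$ and $2T^{m-2}$. The entry of $\sum v_iM_i$ between them is $T^m$. So $T/2\le9a/4$. Thus in every case $T\le5a=m/(20\Xi)$. The Taylor polynomial of degree $m-1$ therefore has mean error at most
$$(\Xi T)^m/m!\le(e/20)^m\le1/\Delta .$$

The first three approximations are bounded and the phases have modulus $1$. By (13), the product of all four has mean distance $O(1/\Delta)$ from $e^{i\Xi\langle w,x\rangle}$.

It remains to count. Group the points by the list of iterations in which they were updated, and by whether $\|x_U\|\le1/\Delta$. There are $\exp(\tilde O(m\Delta^{24}))$ groups. On each group, the product is a linear combination of terms of the following form: a coefficient function from the third term, times a monomial of degree $\tilde O(\Xi/\Delta)$ in $x$, in the final $z$, and in the values of $\hat z$ before the updates. These monomials involve $\mathrm{poly}(L)$ variables. In all we have $\exp(\tilde O(\Xi/\Delta))$ functions, independent of $w$ and computable in the stated time. ∎
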